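# The Exact Bias–Energy Envelope for Radial Clipping at Every Moment Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radial clipping shifts the mean of a random vector and changes its variance. The size of the shift is the bias, and the variance after clipping is the energy. For $1\le p\le2$, Litvinov found the best bound on their weighted sum that is linear in the $p$th moment.

We determine the exact nonlinear relation between the three quantities, for every $p\ge1$ and in every Hilbert space. We compute the least $p$th moment compatible with a given bias and energy, and hence the attainable set at each moment level. The linear bound is the tangent to the exact envelope at moment zero. Extremal laws have two atoms, except on an explicit family of segments where three are needed.

We also obtain sharp versions for central moments and for Banach spaces. We prove that exactly $\min\{n,3\}$ dimensions are needed to reproduce the law of the norm together with the bias and energy at $n$ thresholds. Applications to reinsurance and clipped stochastic gradients follow.

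## 1. Introduction

Clipping makes a heavy-tailed observation bounded at the price of a bias. Arguments that use it must usually control both this bias and the variance that remains. Litvinov [1] bounded the two jointly by an optimal constant times a moment. His extremal sequences have moments tending to zero, so they do not show what is possible at a given moment. Our main contribution is a complete answer to that question. Earlier work is discussed in Section 6.

### 1.1. Problem formulation

Let $H$ be a nonzero real Hilbert space. For $\tau>0$, put $C_\tau(x)=\tau x/\max\{\tau,\|x\|\}$. For $X\in L^p(\Omega;H)$ and $Y=C_\tau(X)$, define the bias, energy and moment by
$$
b=\frac{\|\mathbb E[X-Y]\|}{\tau},\qquad v=\frac{\mathbb E\|Y-\mathbb EY\|^2}{\tau^2},\qquad M=\frac{\mathbb E\|X\|^p}{\tau^p}.
$$
The probability space is arbitrary and may be enlarged. Always $0\le v\le1$. By scaling, we take $\tau=1$ and write $C=C_1$ unless a threshold is displayed.

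For $1\le p\le2$ and $\alpha,\beta\ge0$, let
$$
K_p(\alpha,\beta)=\sup_{r\ge1}\frac{\alpha(r-1)+\beta}{r^p}.
$$
For $p>1$ this equals $\beta$ if $\alpha\le p\beta$, and $c(p)\alpha^p(\alpha-\beta)^{1-p}$ otherwise, where $c(p)=(p-1)^{p-1}/p^p$. Theorems 2.1 and 2.2 of [1] state that, in every normed space,
$$
\alpha\|x-C_\tau(x)\|+\frac\beta\tau\|C_\tau(x)\|^2\le K_p(\alpha,\beta)\,\tau^{1-p}\|x\|^p. \tag{1}
$$
Theorem 3.1 and Proposition 3.2 of [1] state that, in $H$ and with the best constant,
$$
\alpha b+\beta v\le K_p(\alpha,\beta)\,M. \tag{2}
$$
We ask for the least value $\Psi_p(v,b)$ of $M$ among random vectors with energy $v$ and bias $b$.

### 1.2. From a linear bound to the least moment

Let $v>0$ and $4q(1-q)\ge v$. The law with mass $q$ at $1+b/q$ and mass $1-q$ at $1-\sqrt{v/(q(1-q))}\in[-1,1)$ has energy $v$ and bias $b$. The least moment among these laws is
$$
\Phi_p(v,b)=\min_{4q(1-q)\ge v}\left\{q\Bigl(1+\frac bq\Bigr)^p+(1-q)\Bigl|1-\sqrt{\frac{v}{q(1-q)}}\Bigr|^p\right\}. \tag{3}
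$$
We also set $\Phi_p(0,0)=0$ and $\Phi_p(0,b)=(1+b)^p$ for $b>0$. These two values are attained by constants.

Our main result, Theorem 3.1, says that for $p>1$ we have $\Psi_p=\Phi_p$ outside an explicit one-parameter family of segments. On each segment, $\Psi_p$ is an explicit affine function. For $p=2$ there are no segments, and with $w=v+b^2>0$ the answer is
$$
\boxed{\ \Psi_2(v,b)=\begin{cases}\dfrac{(w+b)^2}{w},& w\le1+\sqrt{1-v},\\[3mm] 1+2b+\dfrac{2b^2}{1+\sqrt{1-v}},& w>1+\sqrt{1-v}.\end{cases}\ } \tag{4}
$$
The theorem includes $p>2$. There no bound of the form (2) exists for $\beta>0$, as the symmetric law on $\pm s$ with $s\downarrow0$ shows.

### 1.3. Geometry of bias and energy

The attainable set in [1] consists of the ratios $(v/M,b/M)$. We find the attainable pairs $(v,b)$ for each $M$ separately. For $p=2$ we also find them given the norm of the mean and a bound on the variance.

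We then let the threshold vary. By [1], three dimensions suffice to reproduce the bias and energy at all thresholds, and their necessity was left open there. We find the least dimension for every set of thresholds.

### 1.4. Applications

We compute the exact worst-case cost in the reinsurance model of [1]. We also give the best joint constant in the clipping lemma used to analyze stochastic gradient methods.

### 1.5. Organization of the paper

Section 2 proves the pointwise inequalities. Section 3 contains the main theorem, followed by the central-moment and Banach-space bounds. Section 4 treats attainable sets and dimension, and Section 5 gives the applications. Sections 6–8 cover related work, verification and limitations.

## 2. Sharp inequalities in the deterministic problem

Throughout this section $p>1$. For parameters $\alpha,\beta,m$, put
$$
h(x)=|x|^p-\alpha(x-1)_+-\beta(C(x)-m)^2\qquad(x\ge-1),
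$$
$$
k(t)=h(-t)=t^p-\beta(t+m)^2\qquad(0\le t\le1).
$$
Also let $g(r)=pr^{p-1}-(p-1)r^p$, which decreases strictly from $1$ to $-\infty$ on $[1,\infty)$.

We use two facts repeatedly. First,
$$
h(t)-h(-t)=4\beta mt\qquad(0\le t\le1). \tag{5}
$$
Second, $h$ is strictly convex on $[1,\infty)$. It is stationary at $r$ in this interval exactly when $\alpha=pr^{p-1}$, and then
$$
h(r)=g(r)-\beta(1-m)^2. \tag{6}
$$

### 2.1. Inequalities with three points of contact

We define the *admissible* parameters $s$ as follows.

* If $1<p<2$ and $0\le s<1$, put
$$
\beta_s=\frac{1-s^p-ps^{p-1}(1-s)}{(1-s)^2},\qquad m_s=\frac{ps^{p-1}}{2\beta_s}-s.
$$
Call $s$ admissible if $m_s<1$. All sufficiently small $s$ are admissible.
* If $p>2$, every $s\in(0,1)$ is admissible. Put $\beta_s=\frac p2s^{p-2}$ and $m_s=0$.
* If $p=2$, no $s$ is admissible.

For admissible $s$, define $\gamma_s$, $r_s\ge1$ and $\alpha_s$ by
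$$
\gamma_s=s^p-\beta_s(s+m_s)^2,\qquad g(r_s)=\gamma_s+\beta_s(1-m_s)^2,\qquad\alpha_s=pr_s^{p-1}.
$$
Set $S_s=\{-1,-s,r_s\}$ if $p<2$, and $S_s=\{-s,s,r_s\}$ if $p>2$.

We check that $r_s$ exists. For $s=0$ we have $(\beta_0,m_0,\gamma_0,r_0)=(1,0,0,1)$. Let $p<2$ and $s>0$. Expanding $k(1)-k(s)-(1-s)k'(s)$ shows that
$$
k'(s)=0\ \text{ and }\ k(1)=k(s)\quad\Longleftrightarrow\quad(\beta,m)=(\beta_s,m_s). \tag{7}
$$
Taylor's formula gives $\beta_s=\frac12p(p-1)\theta^{p-2}$ for some $\theta\in(s,1)$. Hence $0<\beta_s<\frac p2s^{p-2}$ and $m_s>0$. By (7), the value prescribed for $g(r_s)$ is $1-4\beta_sm_s<1$. For $p>2$ that value is $s^p+\beta_s(1-s^2)$, which is less than $1$ by strict convexity of $u\mapsto u^{p/2}$. So $r_s$ exists, and $r_s>1$ whenever $s>0$.

**Theorem 2.1 (Pointwise envelope).** *For admissible $s$, a unit vector $e\in H$, and every $x\in H$,*
$$
\boxed{\ \alpha_s\langle x-C(x),e\rangle+\beta_s\|C(x)-m_se\|^2+\gamma_s\le\|x\|^p.\ } \tag{8}
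$$
*Equality holds on $S_se$. If $s>0$, the equality set is exactly $S_se$ for $p<2$, and $\{r_se\}\cup\{x:\|x\|=s\}$ for $p>2$.*

*Proof.* Use $h$ and $k$ with parameters $\alpha_s,\beta_s,m_s$. By (6), the minimum of $h$ on $[1,\infty)$ is $\gamma_s$, attained only at $r_s$. On $[-1,1]$ there are three cases.

If $s=0$, then $h(x)=|x|^p-x^2\ge0$, with equality on $S_0$. If $p>2$, then $h\ge\gamma_s$ is the tangent-line inequality for $u^{p/2}$ at $u=s^2$, with equality exactly at $\pm s$.

If $p<2$ and $s>0$, then (7) and Rolle's theorem give zeros of $k'$ at $s$ and at some $t_1\in(s,1)$. Since $k'$ is strictly concave, it is negative before $s$, positive on $(s,t_1)$, and negative after $t_1$. Thus $k\ge\gamma_s$, with equality exactly at $s$ and $1$. By (5), $h>\gamma_s$ on $(0,1]$.

This proves (8), with its equality cases, for $x=te$ and $t\ge-1$. For $t<-1$, comparison with $t=-1$ gives strict inequality. Finally, at fixed $\|x\|$ the left side of (8) is affine in $\langle x,e\rangle$. So (8) holds everywhere. Off the line $\mathbb Re$, equality holds at $x$ exactly when it holds at both points $\pm\|x\|e$. ∎

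The next lemma shows that no other configuration with more than two points of contact is relevant.

**Lemma 2.2.** *Let $\alpha\ge0$, $\beta>0$ and $m<1$. Let $\xi\ge-1$ satisfy $\mathbb EC(\xi)=m$ and $\mathbb P(\xi>1)>0$, and suppose that $\xi$ almost surely minimizes $h$. Then one of the following holds:*

1. *$\xi$ takes exactly two values, one greater than $1$ and one in $[-1,1)$;*
2. *for some admissible $s$, we have $m=m_s$ and $\xi\in S_s$ almost surely.*

*Proof.* Let $S$ be the set of minimizers. By strict convexity, $S\cap[1,\infty)=\{r\}$ with $r>1$, and (6) holds. Since $m<1$, the law of $\xi$ charges $S'=S\cap[-1,1)$. If $S'$ is a singleton, the first alternative holds. Suppose that it has at least two points.

If $m<0$, then (5) gives $S\subset[0,\infty)$, contradicting $\mathbb EC(\xi)=m$.

If $m=0$, then $h$ is even on $[-1,1]$. So $-1\notin S$, and $\pm s\in S$ for some $s\in(0,1)$. Thus $u^{p/2}-\beta u$ has an interior minimum on $[0,1]$ at $u=s^2$. For $p\le2$ this function is concave and would have to be constant, contradicting $1\notin S$. For $p>2$ it is strictly convex, so $S'=\{\pm s\}$ and $\beta=\beta_s$.

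If $m>0$, then $S'\subset[-1,0]$ by (5). Hence $k$ has at least two minimizers, and $k'(0)<0$. For $p\ge2$, the function $k'$ is convex and crosses zero at most once, so this is impossible. For $p<2$, it is strictly concave, and its successive signs form an initial part of $-,+,-$. The minimizers are therefore one point $s\in(0,1)$ and the point $1$. Now (7) gives $(\beta,m)=(\beta_s,m_s)$.

In both surviving cases $h(r)=k(s)=\gamma_s$, so $r=r_s$ by (6). ∎

### 2.2. Moments about another center

For $1<p\le2$ and $0\le\rho<1$, define
$$
\Lambda_p(\alpha,\beta;\rho)=\max_{\ell\in\{1-\rho,\,1+\rho\}}\ell^{1-p}K_p(\alpha,\beta\ell).
$$

**Theorem 2.3.** *If $\alpha,\beta\ge0$, $x,z\in H$ and $\|z\|\le\rho$, then*
$$
\alpha\|x-C(x)\|+\beta\|C(x)-z\|^2\le\Lambda_p(\alpha,\beta;\rho)\,\|x-z\|^p.
$$

*Proof.* At fixed $\|x\|$, the left side is affine in $\langle x,z\rangle$ and the right side is concave in it. We may therefore assume that $x$ and $z$ lie on a line through $0$. On that line, $C(x)-z=C_\ell(x-z)$ with $\ell=1-\|z\|$ or $\ell=1+\|z\|$, according to the direction of $x-z$. Inequality (1), with threshold $\ell$ and weights $\alpha,\beta\ell$, gives the bound with constant $\ell^{1-p}K_p(\alpha,\beta\ell)$.

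This constant equals $c(p)\alpha^p[\ell(\alpha-\beta\ell)]^{1-p}$ when $p\beta\ell<\alpha$, and $\beta\ell^{2-p}$ otherwise. If $\alpha\beta=0$, it is monotone in $\ell$. If $\alpha\beta>0$, it decreases up to $\ell=\alpha/(2\beta)$ and is nondecreasing afterwards. In both cases its maximum on $[1-\rho,1+\rho]$ is at an endpoint. ∎

## 3. The exact stochastic envelope

### 3.1. The least moment

Fix an admissible $s$. For $0\le t\le1$, the law on $\{-t,r_s\}$ with clipped mean $m_s$ gives $r_s$ the mass $(t+m_s)/(1+t)$. Its pair $(v,b)$ is
$$
\pi_s(t)=\Bigl((1-m_s)(t+m_s),\ \frac{(r_s-1)(t+m_s)}{1+t}\Bigr).
$$
Let $I_s$ be the closed segment from $\pi_s(s)$ to $\pi_s(1)$ if $p<2$, and from $\pi_s(s)$ to $(s^2,0)$ if $p>2$. The last point comes from the symmetric law on $\pm s$.

The laws on $S_s$ with clipped mean $m_s$ are the mixtures of the two endpoint laws. Both $v$ and $b$ are affine on these mixtures, so their pairs fill exactly $I_s$.

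**Theorem 3.1 (Exact envelope).** *Let $p>1$, $0\le v\le1$ and $b\ge0$. Among $H$-valued random vectors with energy $v$ and bias $b$, the least moment is*
$$
\boxed{\ \Psi_p(v,b)=\begin{cases}\alpha_sb+\beta_sv+\gamma_s,&(v,b)\in I_s\text{ for an admissible }s,\\ \Phi_p(v,b),&\text{otherwise.}\end{cases}\ }
$$
*It is attained by a real random variable with at most three values. If $s>0$ and $(v,b)$ is in the relative interior of $I_s$, no random vector with at most two values attains it.*

*Proof.* Let $X$ have energy $v$, bias $b$ and moment $M$. Choose a unit vector $e$ with $\mathbb E[X-Y]=be$.

*1. Points on the segments.* Taking expectations in (8) gives
$$
M\ge\alpha_sb+\beta_sv+\gamma_s+\beta_s\|\mathbb EY-m_se\|^2.
$$
Every law on $S_s$ with clipped mean $m_s$ satisfies $M=\alpha_sb+\beta_sv+\gamma_s$. This proves the formula on $I_s$. In particular, its value does not depend on the choice of $s$.

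Suppose that $s>0$ and that $X$ is extremal at an interior point of $I_s$. Then $b>0$, $\mathbb EY=m_se$, and $X$ lies almost surely in the equality set of (8). So $r_se$ is an atom of $X$, and it is not the only value because $m_s<1$. If there is just one other value, it is $-se$ or $-e$ for $p<2$. For $p>2$ it has norm $s$, and $\mathbb EY=0$ forces it to be $-se$. In each case $(v,b)$ is an endpoint of $I_s$, a contradiction.

From now on $(v,b)$ lies on no segment. Since $\Phi_p(v,b)$ is attained, it remains to prove $M\ge\Phi_p(v,b)$.

*2. Reduction to the line.* Let $\varepsilon$ be a random sign with $\mathbb E[\varepsilon\mid X]=\langle X,e\rangle/\|X\|$, read as $0$ when $X=0$. Put $\xi=\max\{\varepsilon\|X\|,-1\}$. Then $C(\xi)=\varepsilon\|Y\|$ and $\mathbb EC(\xi)=\langle\mathbb EY,e\rangle$. Consequently
$$
\mathbb E|\xi|^p\le M,\qquad\operatorname{Var}C(\xi)\ge v,\qquad\mathbb E(\xi-1)_+\ge\mathbb E[\varepsilon(\|X\|-1)_+]=b. \tag{9}
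$$

*3. Boundary values.* If $v=0<b$, then $Y$ is a constant unit vector. So $\mathbb E\|X\|=1+b$ and $M\ge(1+b)^p$. The case $v=b=0$ is trivial.

If $v=1$, then $C(\xi)=\pm1$ with equal probabilities. Jensen's inequality and (9) give $M\ge\frac12+\frac12(1+2b)^p=\Phi_p(1,b)$.

Let $b=0$ and $0<v<1$. This point lies on $I_0$ if $p<2$, and on $I_{\sqrt v}$ if $p>2$. If $p=2$, then $M\ge v$, and the choice $q=v/(1+v)$ in (3) gives $\Phi_2(v,0)\le v$.

We may now assume $b>0$ and $0<v<1$. Put
$$
G(q)=q(1+b/q)^p,\qquad q_0=\min\{1,(p-1)b\},\qquad v_0=q_0(1-q_0).
$$
Since $G'(q)=g(1+b/q)$, the function $G$ decreases on $(0,q_0]$ and increases on $[q_0,1]$.

*4. Low energy: $v\le v_0$.* Let $q=\mathbb P(\|X\|>1)>0$. Let $y$ be the conditional mean of $\|X\|$ given $\|X\|\le1$, with $y=0$ if $q=1$. We have $\mathbb E(\|X\|-1)_+\ge b$ and $\|\mathbb EY\|\le\mathbb E\|Y\|$. The conditional Jensen inequality therefore gives
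$$
M\ge G(q)+(1-q)y^p,\qquad v\ge\operatorname{Var}\|Y\|\ge q(1-q)(1-y)^2.
$$
Move $y$ monotonically to $0$, and then $q$ monotonically to $q_0$. Along this path $G(q)+(1-q)y^p$ does not increase. The quantity $q(1-q)(1-y)^2$ changes continuously from a value at most $v$ to $v_0\ge v$. At a point where it equals $v$, the parameter $q$ is feasible in (3), with cost $G(q)+(1-q)y^p$. Hence $M\ge\Phi_p(v,b)$.

*5. High energy: $v>v_0$.* For a law $\eta$ on $[-1,\infty)$ with finite $p$th moment, write $M(\eta)$, $v(\eta)$ and $b(\eta)=\int(x-1)_+\,d\eta$ for its three characteristics. On $(-\infty,1]\times\mathbb R$ define
$$
F(v',b')=\inf\{M(\eta):v(\eta)\ge v',\ b(\eta)\ge b'\}.
$$
This function is finite and nondecreasing in each variable. It is convex because, under mixing, $M(\eta)$ and $b(\eta)$ are affine and $v(\eta)$ is concave. By (9), $M\ge F(v,b)$.

The infimum $F(v,b)$ is attained by some law $\nu$. Indeed, a minimizing sequence is tight and uniformly integrable because $p>1$. Along a weakly convergent subsequence, energy and bias converge and the moment is lower semicontinuous.

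Since $v<1$, the function $F$ has a subgradient $(\beta,\alpha)$ at $(v,b)$, with $\alpha,\beta\ge0$. For every $\eta$,
$$
M(\eta)\ge F(v(\eta),b(\eta))\ge M(\nu)+\alpha(b(\eta)-b)+\beta(v(\eta)-v).
$$
Taking $\eta=\nu$ yields
$$
\alpha(b(\nu)-b)=\beta(v(\nu)-v)=0. \tag{10}
$$
Therefore $\nu$ minimizes $M(\eta)-\alpha b(\eta)-\beta v(\eta)$. With $m=\int C\,d\nu$, this functional equals
$$
\int h\,d\eta+\beta\Bigl(\int C\,d\eta-m\Bigr)^2.
$$
Its right derivative at $t=0$ along $(1-t)\nu+t\delta_x$ is $h(x)-\int h\,d\nu$, and this must be nonnegative for every $x\ge-1$. So $\nu$ is carried by the minimizers of $h$. As $b(\nu)>0$, one of them is a point $r>1$. Thus $\alpha=pr^{p-1}>0$, and $b(\nu)=b$ by (10).

Suppose that $\beta=0$. Then $\nu$ is carried by $\{0,r\}$, and $r=1+b/q$ with $q=\nu(\{r\})$. Moreover $g(r)=h(r)\le h(0)=0$, with equality if $q<1$. This forces $q=q_0$. Then $v(\nu)=v_0<v$, which is impossible.

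Hence $\beta>0$ and $v(\nu)=v$. In particular $m<1$, so Lemma 2.2 applies. Its second alternative would put $(v,b)$ on a segment. Therefore $\nu$ is one of the two-point laws in (3), and $M\ge M(\nu)\ge\Phi_p(v,b)$. ∎

### 3.2. The cases $p=2$ and $p=1$

**Corollary 3.2.** *For $(v,b)\ne(0,0)$, the function $\Psi_2$ is given by (4).*

*Proof.* For $v=0$, both branches equal $(1+b)^2$. For $v>0$, substitute $t=\sqrt{(1-q)/q}$ in (3). The problem becomes
$$
\min_{t_-\le t\le t_+}\bigl\{1+2b+w(1+t^2)-2t\sqrt v\bigr\},\qquad t_\pm=\frac{1\pm\sqrt{1-v}}{\sqrt v}.
$$
The vertex $t=\sqrt v/w$ never exceeds $t_+$. It is at least $t_-$ exactly when $w\le1+\sqrt{1-v}$. The values at the vertex and at $t_-$ are the two branches of (4). ∎

**Proposition 3.3 (Endpoint case).** *For $v>0$ we have $\Psi_1(v,b)=v+b$. Also $\Psi_1(0,0)=0$, and $\Psi_1(0,b)=1+b$ for $b>0$.*

*Proof.* We have $M=\mathbb E\|X-Y\|+\mathbb E\|Y\|\ge b+v$. For $v>0$, equality holds for the masses $v/2,\,1-v,\,v/2$ at $-1,\,0,\,1+2b/v$. The case $v=0$ is as in step 3 above. ∎

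### 3.3. Comparison with the linear envelope

By Theorem 3.1, the best bound on $\alpha b+\beta v$ for vectors with moment at most $M$ is
$$
\mathcal E_p(\alpha,\beta;M)=\max\{\alpha b+\beta v:\Psi_p(v,b)\le M\}.
$$
For $p>1$ and $\alpha,\beta\ge0$, the maximum exists by (9) and the compactness argument in step 5.

**Corollary 3.4.** *Let $1<p\le2$. Then $\mathcal E_p(\alpha,\beta;M)\le K_p(\alpha,\beta)M$. If $\alpha>p\beta>0$, the inequality is strict for every $M>0$. Moreover,*
$$
\lim_{M\downarrow0}\frac{\mathcal E_p(\alpha,\beta;M)}{M}=K_p(\alpha,\beta),\qquad\lim_{M\to\infty}\frac{\mathcal E_p(\alpha,\beta;M)}{M^{1/p}}=\alpha.
$$

*Proof.* For a maximizer, (1) gives
$$
\alpha b+\beta v\le\mathbb E\bigl[\alpha\|X-Y\|+\beta\|Y\|^2\bigr]\le K_p(\alpha,\beta)M.
$$
We exclude equality for $\alpha>p\beta>0$ as in [1, Theorem 4.1]. The supremum defining $K_p$ exceeds $\beta$ and is attained at a single point $r_*>1$. Equality on the right forces $\|X\|\in\{0,r_*\}$ and $\mathbb P(X\ne0)>0$, so $X-Y=(r_*-1)Y$. Equality on the left forces both $\mathbb EY=0$ and $b=\mathbb E\|X-Y\|>0$. These are incompatible.

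For the first limit, fix $r\ge1$ and put mass $M/r^p$ at $r$ and the rest at $0$. For the second, note that $b\le M^{1/p}$ and $v\le1$, while a constant has $b=M^{1/p}-1$. ∎

*Comment.* For $p=2$, all the inequalities (2) together give $M\ge1$ at $(v,b)=(0,\frac14)$, and $M\ge4$ at $(1,1)$. The true minima are $25/16$ and $5$. As $M\to\infty$, the linear bound overestimates the envelope by an unbounded factor.

### 3.4. Central moments and the conditional form

**Theorem 3.5.** *Let $1<p\le2$, $0\le\rho<1$, $\alpha,\beta\ge0$ and $X\in L^p(\Omega;H)$. Let $\tau>0$ be measurable with respect to a $\sigma$-algebra $\mathcal G$. Suppose that $\mu=\mathbb E[X\mid\mathcal G]$ satisfies $\|\mu\|\le\rho\tau$. Then, almost surely,*
$$
\alpha\|\mathbb E[C_\tau(X)\mid\mathcal G]-\mu\|+\frac\beta\tau\mathbb E\bigl[\|C_\tau(X)-\mu\|^2\mid\mathcal G\bigr]\le\Lambda_p(\alpha,\beta;\rho)\,\tau^{1-p}\,\mathbb E\bigl[\|X-\mu\|^p\mid\mathcal G\bigr].
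$$
*The constant is optimal, even for trivial $\mathcal G$ and with the mean squared error replaced by the variance of $C_\tau(X)$.*

*Proof.* Apply Theorem 2.3 to $X/\tau$ and $\mu/\tau$, take conditional expectations, and use Jensen's inequality.

For optimality, take $\tau=1$, $\ell\in\{1-\rho,1+\rho\}$, $z=1-\ell$ and $r\ge1$. Let $X=z+\ell r$ with probability $q$, and $X=z-q\ell r/(1-q)$ otherwise. Then $\mathbb EX=z$. For small $q$ the second value is not clipped, so
$$
b=q\ell(r-1),\qquad v=q\ell^2+o(q),\qquad\mathbb E|X-z|^p=q(\ell r)^p+o(q).
$$
As $q\downarrow0$, the ratio $(\alpha b+\beta v)/\mathbb E|X-z|^p$ tends to $\ell^{1-p}(\alpha(r-1)+\beta\ell)/r^p$. Take the supremum over $r$ and $\ell$. ∎

### 3.5. Banach spaces

The extension of (2) beyond Hilbert spaces was not examined in [1].

**Proposition 3.6.** *Let $E$ be a real Banach space, $1\le p\le2$ and $\alpha,\beta\ge0$. Every $X\in L^p(\Omega;E)$ satisfies $\alpha b+\beta v\le K_p(\alpha,4\beta)M$, and this constant is optimal for $E=\ell_1$. Inequality (2) holds in $E$ for all weights if and only if $E$ is a Hilbert space.*

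*Proof.* The bound follows from $v\le4\mathbb E\|Y\|^2$ and (1). In $\ell_1$, let $X$ be uniform on $re_1,\dots,re_n$, where $r\ge1$. Then $b=r-1$, $v=(2-2/n)^2$ and $M=r^p$, which proves optimality.

Suppose that (2) holds in $E$. The weights $(0,1)$ give $v\le M$. For $x\ne0$ choose $j_x\in E^*$ with $\|j_x\|=\|x\|$, $j_x(x)=\|x\|^2$ and $j_{-x}=-j_x$.

Take nonzero vectors with $x_1+x_2+x_3=0$, and put $x_4=tu$ with $t>0$ and $u\ne0$. Let $X=x_i/\|x_i\|$ with probability $\|x_i\|/A$, where $A=\sum_{i\le4}\|x_i\|$. Then $M=1$ and $\mathbb EX=tu/A$. Using $a^2\ge2a-1$ and the functional $j_{x_i}/\|x_i\|$ at each atom, we get
$$
1\ge v\ge1-\frac{2t}{A^2}\Bigl(\sum_{i\le3}j_{x_i}(u)+t\|u\|^2\Bigr).
$$
So the bracket is nonnegative. Letting $t\downarrow0$ and using both $u$ and $-u$ gives $j_{x_1}+j_{x_2}+j_{x_3}=0$. Thus $j_{x\pm y}=j_x\pm j_y$ for linearly independent $x,y$. Evaluating at $x\pm y$ and adding yields the parallelogram law. ∎

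## 4. Geometry of the attainable sets

### 4.1. The exact set at a prescribed moment

Let $\mathcal A_p(M)$ be the set of pairs $(v,b)$ of $H$-valued random vectors with moment exactly $M>0$.

**Theorem 4.1.** *For $p>1$,*
$$
\mathcal A_p(M)=\{(v,b)\in[0,1]\times[0,\infty):\Psi_p(v,b)\le M\},
$$
*except that $(0,0)$ is removed when $M>1$. For $p=1$,*
$$
\mathcal A_1(M)=\{(v,b):0<v\le1,\ b\ge0,\ v+b\le M\}\cup\{(0,(M-1)_+)\}.
$$

*Proof.* We must decide when the moment can be raised above its minimum without changing $(v,b)$.

Let $p>1$ and $b>0$. The real extremal law has an atom $r>1$. Spread its mass over $\{1,R\}$, where $R\ge r$, preserving its mean. The pair $(v,b)$ is unchanged. The moment varies continuously from $\Psi_p(v,b)$ to infinity as $R$ grows.

Let $p>1$ and $b=0<v$. There is a symmetric extremal law: masses $v/2,\,1-v,\,v/2$ at $-1,0,1$ for $p\le2$, and equal masses at $\pm\sqrt v$ for $p>2$. Mixing it with the masses $v/2,\,1-v,\,v/2$ at $-R,0,R$, for large $R$, produces any larger moment.

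Let $p=1$ and $v>0$. The same three masses at $-1-t,\ 0,\ 1+t+2b/v$ give $M=v+b+tv$ for any $t\ge0$.

Finally, if $v=b=0$, then $X$ is a constant in the unit ball, so exactly the moments $M\le1$ occur. If $p=1$ and $v=0<b$, then $M=1+b$. ∎

### 4.2. The exact set for a given mean and variance

**Theorem 4.2.** *Let $a,\sigma,v,b\ge0$ and $m=a-b$. There is an $H$-valued $X$ with $\|\mathbb EX\|=a$, $\mathbb E\|X-\mathbb EX\|^2\le\sigma^2$, energy $v$ and bias $b$ if and only if*
$$
v\le1-m^2,\qquad v+b(1-m)\le\sigma\sqrt v. \tag{11}
$$
*For nonnegative real $X$, the same holds with the first condition replaced by $v\le m(1-m)$.*

*Proof.* Put $B=\mathbb E[X-Y]$. The first condition follows from $\|\mathbb EY\|\ge|m|$. In the nonnegative case, use $0\le Y\le1$ and $\mathbb EY=m$ instead. Since $\langle X-Y,Y\rangle=\|X-Y\|$, the Cauchy–Schwarz inequality gives
$$
\sigma\sqrt v\ge\mathbb E\langle X-\mathbb EX,Y-\mathbb EY\rangle=v+\mathbb E\|X-Y\|-\langle B,\mathbb EX-B\rangle\ge v+b(1-m).
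$$

Conversely, assume (11). If $v=0$, then $b=0$ or $m=1$, and the constant $X=a$ works. If $v>0$, put
$$
q=\frac{v}{v+(1-m)^2},\qquad y=m-\frac{v}{1-m}.
$$
The first condition says that $y\ge-1$, and its variant says that $y\ge0$. Let $X=1+b/q$ with probability $q$, and $X=y$ otherwise. This law has clipped mean $m$, energy $v$, bias $b$ and mean $a$. As $X$ is an increasing affine function of $Y$, we have $\sqrt{v\operatorname{Var}X}=\operatorname{Cov}(X,Y)=v+b(1-m)$. Hence $\operatorname{Var}X\le\sigma^2$. ∎

### 4.3. Simultaneous realization at several thresholds

Let $T\subset(0,\infty)$ be nonempty. Say that $Z$ *matches* $X$ on $T$ if their norms have the same law and their biases and energies agree at every $\tau\in T$. Let $d(T)$ be the least $d$ such that every integrable random vector in every Hilbert space is matched on $T$ by an $\mathbb R^d$-valued vector. Theorem 4.5 of [1] states that $d((0,\infty))\le3$.

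**Theorem 4.3 (Optimal dimension).** *For every nonempty $T$, we have $d(T)=\min\{|T|,3\}$.*

The upper bounds use the following lemma.

**Lemma 4.4.** *Let $f_0,f_1,f_2$ be integrable real random variables. Let $\mathcal W$ consist of the real random variables $\varphi$ with $|\varphi|\le1$ and $\mathbb E[f_0\varphi]=0$. Suppose that one $\varphi_*\in\mathcal W$ maximizes both $\mathbb E[f_1\varphi]$ and $\mathbb E[f_2\varphi]$. If $W$ is $H$-valued, $\|W\|\le1$ and $\mathbb E[f_0W]=0$, then some $\varphi\in\mathcal W$ satisfies $\mathbb E[f_i\varphi]=\|\mathbb E[f_iW]\|$ for $i=1,2$.*

*Proof.* Put $n_i=\|\mathbb E[f_iW]\|$. Consider the convex set of pairs $(\mathbb E[f_1\varphi]-n_1,\ \mathbb E[f_2\varphi]-n_2)$ with $\varphi\in\mathcal W$. Projecting $W$ on the directions of $\mathbb E[f_1W]$ and $\mathbb E[f_2W]$ gives points $(0,-\delta_2)$ and $(-\delta_1,0)$ of this set, with $\delta_i\ge0$. The variable $\varphi_*$ gives a point $(\Delta_1,\Delta_2)$ with $\Delta_i\ge0$. If some $\delta_i=0$, we are done. Otherwise these three points average to zero with weights proportional to $\Delta_2/\delta_2$, $\Delta_1/\delta_1$ and $1$. ∎

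*Proof of Theorem 4.3.* Write $X=RU$ with $R=\|X\|$ and $\|U\|=1$. Once the law of $R$ is preserved, matching at $\tau$ means preserving the norms of $\mathbb EC_\tau(X)$ and $\mathbb E[X-C_\tau(X)]$. Below, $\varphi$ is supplied by Lemma 4.4, and $\varepsilon$ is a random sign with conditional mean $\varphi$ given the original probability space.

*1. One threshold.* Take $f_0=0$, $f_1=\min\{R,\tau\}$, $f_2=(R-\tau)_+$, $W=U$ and $\varphi_*=1$. Then $Z=\varepsilon R$ matches $X$.

*2. Two thresholds.* Choose a unit vector $e$ with $\mathbb EX\in\mathbb Re$. Write $U=ce+\kappa W$, where $\kappa=\sqrt{1-c^2}$, $W\perp e$ and $\|W\|\le1$. Put $f_0=\kappa R$ and $f_i=\kappa(R-\tau_i)_+$. Then $\mathbb E[f_0W]=0$.

If $\mathbb Ef_0=0$, the hypothesis of the lemma is trivial. Otherwise let $\theta>0$ be a median of $R$ under the measure $f_0\,d\mathbb P$. Put $\varphi_*=\operatorname{sign}(R-\theta)$, with a constant value in $[-1,1]$ on $\{R=\theta\}$ chosen so that $\varphi_*\in\mathcal W$. Let $k_i=(1-\tau_i/\theta)_+$. The variable $f_i-k_if_0$ is zero or has the sign of $R-\theta$. Hence, for all $\varphi\in\mathcal W$,
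$$
\mathbb E[f_i\varphi]\le\mathbb E|f_i-k_if_0|=\mathbb E[f_i\varphi_*].
$$
So the lemma applies. Put $Z=R(c,\kappa\varepsilon)\in\mathbb R^2$, which has norm $R$. At $\tau_i$, the first coordinates of its mean residual and clipped mean equal the $e$-components of those of $X$. The second coordinates are $\pm\mathbb E[f_i\varphi]$, while the orthogonal components for $X$ are $\pm\mathbb E[f_iW]$. Thus $Z$ matches $X$.

For larger $T$, the upper bound is the cited theorem of [1].

*3. Lower bounds.* It suffices to treat $n=|T|\in\{2,3\}$. Let $X$ be uniform on $r_1e_1,\dots,r_ne_n$, with orthonormal $e_j$ and $0<r_1<\dots<r_n$. Suppose that $Z$ matches $X$, and put
$$
u_j=\mathbb E\bigl[Z/r_j\bigm|\|Z\|=r_j\bigr],\qquad Q(x)=\Bigl\|\sum_jx_ju_j\Bigr\|^2-\sum_jx_j^2.
$$
Matching says that the quadratic form $Q$ vanishes at the vectors $c_i=(\min\{r_j,\tau_i\})_j$ and $d_i=((r_j-\tau_i)_+)_j$. We choose the radii so that this forces $Q=0$. The $u_j$ are then orthonormal, so $Z$ needs $n$ dimensions.

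For $n=2$, take $\tau_1<r_1<\tau_2<r_2$. The vectors $c_1,c_2,d_2$ are pairwise nonproportional, so the binary form $Q$ is zero.

For $n=3$, take $\tau_1<r_1<\tau_2<\tau_3<r_2<r_3$. The vectors $c_1,c_2,c_3$ are pairwise nonproportional and lie in the plane $x_2=x_3$. So $Q$ vanishes on that plane, and $Q(x)=(x_3-x_2)L(x)$ with $L$ linear. Each $d_i$ has $x_3-x_2=r_3-r_2\ne0$, so $L(d_i)=0$. The vectors $d_2,d_3$ span the plane $x_1=0$, and $d_1$ lies outside it. Hence $L=0$. ∎

## 5. Applications of the exact envelope

### 5.1. Reinsurance with a random number of losses

We use the model of [1, Section 5.1], with the retention threshold as the unit of money. The number of claims $N$ has mean $\mu_N$ and finite variance $\sigma_N^2$. The losses $X_i\ge0$ are independent, identically distributed, and independent of $N$. The insurer retains $S=\sum_{i\le N}C(X_i)$. With loading $\alpha\ge0$ and risk weight $\beta\ge0$, its cost is
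$$
J=\mathbb ES+(1+\alpha)\mu_N\mathbb E(X_1-1)_++\beta\operatorname{Var}S.
$$

**Corollary 5.1.** *Over loss laws with mean $a$ and variance at most $\sigma^2$, the largest value of $J$ is the maximum of*
$$
\mu_N(a+\alpha b+\beta v)+\beta\sigma_N^2(a-b)^2
$$
*over $v,b\ge0$ satisfying $v\le(a-b)(1-a+b)$ and $v+b(1-a+b)\le\sigma\sqrt v$.*

*Proof.* Conditioning on $N$ shows that $J$ equals the displayed expression. By Theorem 4.2, the stated compact set is exactly the set of attainable pairs. ∎

For example, take $N\equiv1$ and $a=\sigma=\alpha=\beta=1$. The constraints give $v\le\frac14$ and $b^2\le\sqrt v-v\le\frac14$. The uniform law on $\{0,2\}$ attains both bounds. So the worst-case cost is $7/4$, whereas [1, Corollary 5.1] gives the bound $3$.

### 5.2. Clipped stochastic gradients

Analyses of clipped gradient methods commonly assume a central $p$th moment bound and a true gradient of norm at most $\tau/2$ [2]. This is the case $\rho=\frac12$ of Theorem 3.5. The two extreme choices of weights give
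$$
\Lambda_p(1,0;\tfrac12)=2^{p-1}c(p),\qquad\Lambda_p(0,1;\tfrac12)=(3/2)^{2-p}.
$$
These are the separate constants of Nekrasova et al. [3, Lemma 4.1]. Theorem 3.5 replaces their weighted sum by the optimal joint constant. For $p=2$, the sum $\alpha/2+\beta$ becomes $\beta$ if $\alpha\le\beta$, and $\alpha^2/(2\alpha-\beta)$ otherwise.

## 6. Related work and motivation

The closest work is Litvinov [1]. The joint problem, the constant $K_p$, the rare-atom examples and the three-dimensional realization are his. We use his inequality (1) and his upper bound $d(T)\le3$, but the proof of Theorem 3.1 needs neither. He also showed that two atoms realize every attainable pair of ratios $(v/M,b/M)$. Theorem 3.1 shows that for $p>1$, $p\ne2$, two atoms no longer suffice once $M$ is prescribed too.

Separate bias and variance estimates under central moments appear in Sadiev et al. [2], with smaller constants in [3]. Liu [4] refines such estimates using directional moments, which we do not consider.

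Certifying an extremal law by a pointwise inequality is the classical duality method for moment problems; see Kemperman [5]. Pinelis [6] obtains exact bounds for other functionals of Winsorized variables. For real variables with given mean and variance, the largest mean residual goes back to Scarf [7] and Bowers [8]. The covariance identity behind Theorem 4.2 is familiar for one-sided scalar truncation in the actuarial literature; see Hürlimann [9] for an account of that area. Theorem 4.2 adapts it to radial clipping.

The median construction in Theorem 4.3 is the Neyman–Pearson argument. Characterizations of inner product spaces through means of measures on the sphere are known, for instance Chelidze's [10], and the last part of Proposition 3.6 is of this type.

## 7. Verification and use of AI

This paper was written by an AI system. Its proofs have not been checked in a proof assistant, and the Lean development accompanying [1] does not cover them.

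## 8. Conclusion

We have determined all triples of moment, energy and bias that radial clipping can produce in a Hilbert space, for every $p\ge1$. The envelope of [1] is the first-order approximation to this description at moment zero. We have also addressed two limitations stated in [1]. Dimension three is necessary as soon as there are three thresholds, and the best constant valid in all Banach spaces is $K_p(\alpha,4\beta)$.

Some limitations remain. For general $p$, formula (3) contains a minimization in one real variable. Under a central moment assumption we found the optimal linear bound for $1<p\le2$, but the exact region only for $p=2$.
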